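# ConvexOrHard: A Constant-Factor Dichotomy for Influence Minimization in Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A harmful cascade can be weakened by deleting edges of the network that carries it. When adoption thresholds are uniformly distributed, greedy deletion is known to achieve a constant fraction of the best possible decrease in expected spread. We determine exactly which continuous threshold distributions on $[0,1]$ allow such a guarantee on weighted directed networks. If the distribution function is convex and efficiently computable, greedy deletion achieves the factor $1-1/e$, up to an arbitrarily small additive error. If it is not convex, however slightly, no randomized polynomial-time algorithm achieves any constant factor unless NP = RP. Both statements hold for a known source and for the spread summed over all sources. The hardness proof uses feedback loops to turn any failure of convexity into an almost perfect OR gate. It also shows that adding any single non-supermodular activation rule to the convex ones rules out every constant factor.

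## 1 Introduction

Rumors, infections and malicious software travel along the links of a network, and those who manage the network can often remove a few of these links. Khalil, Dilkina and Song [9] posed the choice of links as an optimization problem. They proved that, in the linear threshold model, the expected spread is supermodular in the set of deleted edges. As a result, their greedy algorithm, CuttingEdge, obtains a $1-1/e$ fraction of the largest decrease in spread that $k$ deletions can achieve.

The linear threshold model assumes that each person's threshold is uniformly distributed. In Granovetter's original account [6], however, the shape of the threshold distribution is what separates one population from another. The algorithmic question is therefore: for which populations can good deletions be found efficiently?

To state the problem, fix a continuous distribution function $\Phi$ on $[0,1]$. We are given a weighted directed network, whose nodes draw their thresholds independently from $\Phi$, and a budget $k$. We must delete at most $k$ edges so as to maximize the decrease in expected spread. The spread is measured either from one known source or, as in [9], summed over all single sources.

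We prove that, for efficiently computable $\Phi$ and assuming NP ≠ RP, **a constant-factor approximation exists if and only if $\Phi$ is convex**. Approximation here allows an arbitrarily small additive sampling error. For convex $\Phi$ the greedy algorithm achieves $1-1/e$ (Theorem 4). For every other $\Phi$, no algorithm achieves any positive constant (Theorem 11). The Appendix extends this to arbitrary activation rules: among classes that contain all convex threshold rules, one non-supermodular member already excludes every constant factor.

The negative half is our main contribution. Its difficulty is that $\Phi$ may be convex apart from one tiny ripple. Such a ripple makes two inputs of a node slightly redundant, and we need many inputs to be almost completely redundant. The usual approach repeats the effect over many layers, but here each layer can weaken the signal by far more than it adds in redundancy.

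We use directed cycles to get around this. Our gadget responds to its inputs only when its own feedback has activated a long list of internal nodes. This amounts to conditioning on a rare event, under which the ripple does amplify. Two further devices hide the inputs once the feedback has started, and cancel the noise that would otherwise drown them.

**Related Work:** Kempe et al. [8] introduced the general threshold model. Mossel and Roch [13] proved that submodular rules, and hence concave threshold distributions, make the spread submodular in the *seed set*. Chen [3] extended this to differences of all orders. Our Theorem 3 is the counterpart of the Mossel–Roch theorem for deletion. Its proof generalizes the expansion of linear threshold influence over simple paths [5].

For deletion, Sun et al. [17] treat joint node and edge budgets with uniform thresholds. Hardness results are known for particular models, including deterministic thresholds [10] and independent cascades [2, 19].

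The closest results in spirit concern seeding. Schoenebeck and Tao [16] and Li et al. [11] amplify small violations of submodularity into logical gates and deduce inapproximability. We follow that plan for the deletion problem. We also use bundles of wires [18], amplification by iteration [12], and postselection, that is, computation conditioned on a rare event [7]. The new ingredient is a feedback construction that makes a monotone cascade carry out this conditioning itself.

## 2 Cascade Models

A *network* is a directed graph $(V,E)$ with $n$ nodes. Each node $v$ has a *rule* $f_v$, a monotone function from subsets of its incoming edges to $[0,1]$ with $f_v(\emptyset)=0$. It also has an independent variable $\theta_v$, uniform on $(0,1]$.

Given a source $a$ and a set $K\subseteq E$ of retained edges, the final active set $U(K)$ is the smallest set $U$ that contains $a$ and every $v$ with
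$$f_v(\{(u,v)\in K: u\in U\})\ge\theta_v .$$
It is reached by activating eligible nodes in any order. We write $\sigma_a(K)=\mathbb E|U(K)|$.

Throughout, $\Phi:[0,1]\to[0,1]$ is continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(1)=1$. A *$\Phi$-node* has the rule
$$f_v(X)=\Phi\Big(\sum_{e\in X}w_e\Big),$$
where its incoming weights are nonnegative rationals with sum at most 1. Equivalently, it compares its active incoming weight with a threshold distributed according to $\Phi$. A *$\Phi$-network* consists of $\Phi$-nodes. The linear threshold model is $\Phi(t)=t$. For every $\Phi$, an edge of weight 1 copies the state of its tail to its head.

We will need to treat a whole subnetwork as a single node. The following form of a known equivalence [4, 8] permits this.

**Proposition 1** *Let $h_1,\dots,h_W$ be independent random monotone Boolean functions on $\{0,1\}^W$. Put $z^0=\mathbf 0$ and $z^{t+1}_j=h_j(z^t)$. The distribution of the limit $z^W$ depends only on the means $F_j(z)=\mathbb E h_j(z)$, and it depends on them continuously.*

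**Proof** The sequence is nondecreasing. The probability of a given sequence $z^0\le\dots\le z^W$ is a product with one factor for each $j$. If coordinate $j$ turns on at step $t$, the factor is $F_j(z^{t-1})-F_j(z^{t-2})$, where $F_j(z^{-1})=0$. If it never turns on, the factor is $1-F_j(z^{W-1})$. ■

## 3 Deleting edges

Let $\sigma$ denote either $\sigma_a$ for a given source, or the *susceptibility* $\sum_{a\in V}\sigma_a$ of [9]. The *gain* of a deletion set $S$ and the optimal gain are
$$R(S)=\sigma(E)-\sigma(E\setminus S),\qquad R^*=\max_{|S|\le k}R(S).$$

We first express the effect of one edge as a sum over paths. Fix the source $a$ and a total order on $E$. For $e\notin K$, let $\mathcal P(K,e)$ be the set of simple paths $e_1,\dots,e_d$, with $e_i=(v_{i-1},v_i)$, such that $e_1=e$, the other edges lie in $K$, and $a\notin\{v_1,\dots,v_d\}$. For such a path, define the following objects.

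- Let $K_1=K$. Obtain $K_{i+1}$ from $K_i+e_i$ by removing $e_{i+1}$ and all later edges leaving $v_i$.
- Let $H_i$ be the final active set for $K_i$ when $v_1,\dots,v_{i-1}$ are extra sources and $v_i,\dots,v_d$ are forbidden to activate.
- Let $X_i$ be the set of edges of $K_i$ from $H_i$ to $v_i$.

None of these objects depends on $\theta_{v_1},\dots,\theta_{v_d}$, and $e_i\notin X_i$.

**Proposition 2** *For arbitrary rules,*
$$\sigma_a(K+e)-\sigma_a(K)=\sum_{\mathcal P(K,e)}\mathbb E\Big[\mathbf 1[v_0\in H_1]\prod_{i=1}^d\big(f_{v_i}(X_i+e_i)-f_{v_i}(X_i)\big)\Big].$$

**Proof** Fix $\theta$. Call $e=(u,v)$ *decisive* for $K$ if $u\in U(K)$, $v\notin U(K)$ and $v\in U(K+e)$. An edge that is not decisive leaves the active set unchanged.

If $e$ is decisive, add it and remove all edges leaving $v$. The active set becomes $U(K)+v$. Now restore the removed edges in order, applying the same decomposition to each. Along every branch of this recursion,
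$$U(K_{i+1})\supseteq U(K_i)+v_i, \tag{1}$$
so no node is repeated. Hence $|U(K+e)|-|U(K)|$ is the number of paths in $\mathcal P(K,e)$ on which each $e_i$ is decisive for $K_i$.

We claim that a path has this property exactly when $v_0\in H_1$ and
$$f_{v_i}(X_i)<\theta_{v_i}\le f_{v_i}(X_i+e_i)\quad\text{for all } i. \tag{2}$$

Suppose all its edges are decisive. By (1), $U(K_i)$ contains $v_1,\dots,v_{i-1}$ and none of $v_i,\dots,v_d$. Thus $U(K_i)=H_i$, and the conditions follow.

Conversely, suppose the conditions hold. For $j\ge i$ we have $H_i\subseteq H_j$, and every edge of $K_i$ with tail in $H_i$ lies in $K_j$. The left inequalities in (2) therefore show that no forbidden node is eligible to join $H_i$. So $U(K_i)\subseteq H_i$. If the earlier edges are decisive, then $U(K_i)$ contains $v_1,\dots,v_{i-1}$ by (1), and hence equals $H_i$. Then (2) makes $e_i$ decisive, and the claim follows by induction.

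Integrating over $\theta_{v_1},\dots,\theta_{v_d}$ gives the formula. ■

A rule is *supermodular* if $f(X+e)-f(X)$ is nondecreasing in $X\not\ni e$. The rule of a $\Phi$-node is supermodular whenever $\Phi$ is convex.

**Theorem 3** *If every rule is supermodular, then $\sigma$ is monotone and supermodular. Equivalently, $R$ is monotone and submodular.*

**Proof** All terms in Proposition 2 are nonnegative. Enlarging $K$ within $E-e$ adds paths, and it enlarges the sets $K_i,H_i,X_i$ of each existing path. By supermodularity, no factor decreases. Summing over sources gives the statement for susceptibility. ■

### Greedy approximation algorithm

The algorithm of [9] starts from $S_0=\emptyset$. In each of $k$ rounds, it adds an edge with the largest estimated marginal gain.

**Theorem 4** *Suppose all rules are supermodular and can be evaluated in polynomial time. For every $\varepsilon>0$, the greedy algorithm runs in time polynomial in the input size and $1/\varepsilon$, and with high probability returns a set $S_k$ with $R(S_k)\ge(1-1/e)R^*-\varepsilon$.*

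**Proof** By Hoeffding's inequality, polynomially many simulations estimate all the required marginal gains within $\varepsilon/(2k)$. Let $g_i=R^*-R(S_i)$. As in [14], Theorem 3 implies that some edge has marginal gain at least $g_i/k$. Hence $g_{i+1}\le(1-1/k)g_i+\varepsilon/k$, and so $g_k\le R^*/e+\varepsilon$. ■

## 4 Gadgets and Hardness

In this section $\Phi$ is fixed and **not convex**.

A *gadget* is a finite $\Phi$-network with an active source, some input nodes whose states are set externally, and an output node. Its *response* $r(x)$ is the probability that the output ends up active on input $x$. An *$(m,\eta)$-OR gadget* has $m$ inputs and satisfies
$$h:=r(\mathbf 1)-r(\mathbf 0)>0,\qquad r(x)\ge r(\mathbf 1)-\eta h\quad\text{for all }x\ne\mathbf 0 .$$
Its *height* $h$ may be extremely small. We construct such gadgets for all $m$ and $\eta>0$, and then use them in a reduction.

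**Realizable functions** Our building blocks are acyclic gadgets with two groups of inputs, $x\in\{0,1\}^m$ and $z\in\{0,1\}^W$. The inputs $z$ will later carry feedback.

We may mark some nodes as *checked*, provided that none of them is reachable from an $x$-input. Let $\mathcal C$ be the event that all checked nodes are active when $z=\mathbf 1$. This event depends only on $\theta$, and we require $\Pr[\mathcal C]>0$. The *conditional response* is
$$\Pr[\text{the output is active on input }(x,z)\mid\mathcal C].$$

A function of $(x,z)$ is *realizable* if it is a limit of conditional responses. It is *plainly* realizable if no checked nodes are needed. Coordinates are plainly realizable. The domain is finite, so both classes are closed under limits.

**Proposition 5**

*(a) If $u_1,\dots,u_r$ are realizable, $\alpha,\beta_i\ge0$ and $\alpha+\sum\beta_i\le1$, then $\Phi(\alpha+\sum\beta_iu_i)$ is realizable. This operation preserves plain realizability, and also realizability without $x$-inputs.*

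*(b) If $u(z)$ is realizable without $x$-inputs and $u(\mathbf 1)>0$, then so is $u/u(\mathbf 1)$.*

**Proof** For (a), by continuity we may assume that the coefficients are rational. Take $M$ copies of a gadget approximating each $u_i$, sharing only the source and the inputs. A new output receives weight $\alpha$ from the source and weight $\beta_i/M$ from each copy for $u_i$. The copies remain independent given $\mathcal C$, which is the intersection of their own checking events. The claim follows from the law of large numbers and the continuity of $\Phi$.

For (b), mark the output as checked. An output that is active on $z$ is also active on $\mathbf 1$. So the conditional response is divided by its value at $\mathbf 1$. ■

We use the following fact repeatedly. Suppose a continuous nondecreasing map fixes $p<q$ and moves every point between them upward. Then its iterates converge to $q$ from every point of $(p,q]$. If it moves these points downward instead, its iterates converge to $p$ from every point of $[p,q)$.

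Write $\bar x$ for the average of the coordinates of $x$.

**Proposition 6** *Either $(m,\eta)$-OR gadgets exist for all $m$ and $\eta>0$, or there is $\lambda\in[0,1)$ such that $\lambda+(1-\lambda)\mathrm{AND}(x)$ is plainly realizable for every number of inputs.*

**Proof** Put $\chi(t)=(1-\Phi(t))/(1-t)$ for $t<1$, so that $\chi(0)=1$.

Suppose $\chi$ is nondecreasing. Since $\Phi$ is not the identity, there is $\lambda<1$ with $\Phi(t)=t$ on $[0,\lambda]$ and $\Phi(t)<t$ on $(\lambda,1)$. Iterating $\Phi$ from $\lambda+(1-\lambda)\bar x$ converges to $\lambda+(1-\lambda)\mathrm{AND}(x)$.

Otherwise $\chi(t_1)>\chi(t_2)$ for some $t_1<t_2$. Replacing $t_1$ by 0 if necessary, we may assume $\chi(t_1)\ge1$. Let $\ell$ be the line through $(1,1)$ with slope $\chi(t_1)$. It meets $\Phi$ at $t_1$ and at 1, and $\Phi(t_2)>\ell(t_2)$. Let $(p,q)$ be the maximal interval around $t_2$ on which $\Phi>\ell$.

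The affine map $\ell^{-1}$ has nonnegative coefficients with sum 1. Therefore the functions
$$u_0=\Phi(p+(q-p)\bar x),\qquad u_{j+1}=\Phi(\ell^{-1}(u_j))$$
are plainly realizable. The map $\ell^{-1}\circ\Phi$ fixes $p$ and $q$ and moves the points between them upward. So $u_j$ converges to $\Phi(p)+(\Phi(q)-\Phi(p))\mathrm{OR}(x)$. Since $\Phi(q)>\Phi(p)$, this gives the OR gadgets. ■

The second alternative is the difficult one. We assume it in the next two propositions and fix $\lambda$. Call a Boolean function $b(x,z)$ *available* if $\lambda+(1-\lambda)b$ is realizable.

**Logic under conditioning** With checked nodes, any failure of convexity is enough to compute every monotone function of $z$.

**Proposition 7** *If $b(z)$ is a nonconstant monotone Boolean function, then $b(z)$ and $x_i\,b(z)$ are available for every $i$.*

**Proof** Let $u_1,\dots,u_r$ be realizable. Feeding $M$ independent copies of each into the AND of Proposition 6 realizes $\lambda+(1-\lambda)\prod u_i^M$. Letting $M\to\infty$ shows that $\mathbf 1[u_1=\dots=u_r=1]$ is available.

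The function $b$ is a conjunction of clauses $\bigvee_{j\in T}z_j$. It therefore suffices to realize, for each nonempty $T$, a function that equals 1 exactly when this clause holds.

Choose $t_1<t_2<t_3$ such that $\Phi(t_2)$ lies strictly above the line $\ell$ that meets $\Phi$ at $t_1$ and $t_3$. If $\ell(0)>0$, replace $t_1$ by 0, which only lowers the line at $t_2$. Thus we may assume $\ell(0)\le0$. The slope of $\ell$ is positive because $\Phi$ is nondecreasing.

Let $(p,q)$ be the maximal interval around $t_2$ on which $\Phi>\ell$. Let $\alpha\in[0,p]$ be the zero of $\ell$. With $\bar z_T$ the average of $z$ over $T$, define
$$u_0=\frac{\Phi(p+(q-p)\bar z_T)}{\Phi(q)},\qquad u_{j+1}=\frac{\Phi(\alpha+(q-\alpha)u_j)}{\Phi(q)} .$$
Every numerator equals $\Phi(q)>0$ at $z=\mathbf 1$, so these functions are realizable by Proposition 5. The successive arguments of $\Phi$ evolve under $\ell^{-1}\circ\Phi$. Hence $u_j\to1$ when the clause holds, and $u_j=\Phi(p)/\Phi(q)<1$ when it fails. ■

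**Masking a signal** Next we build a channel whose sensitivity to a signal $s$ drops by an arbitrarily large factor when a control bit $b$ turns on.

**Proposition 8** *There is $\tau>0$ such that, for every $\delta>0$, there are numbers satisfying*
$$\rho_0>0,\qquad 0\le\rho_1\le\delta\rho_0,\qquad p_0\ge\tau,\qquad p_1\ge p_0+\rho_0+\tau$$
*with the following property: whenever $s$ and $b$ are available, the function $p_b+\rho_b\,s$ is realizable.*

**Proof** Convexity is a local property, so $\Phi$ fails to be convex in every neighborhood of some point of $(0,1)$. Near that point, choose $t_1<t_2<t_3<1$ such that $(t_3-t_1)/(1-\lambda)<t_1$ and the average slope of $\Phi$ is larger on $[t_1,t_2]$ than on $I_1=[t_2,t_3]$.

Let $I_0\subset(t_1,t_2)$ be a closed interval at whose endpoints $\Phi$ equals $\Phi(t_1)+\tau$ and $\Phi(t_2)-\tau$. For small $\tau>0$, the average slope on $I_0$ still exceeds that on $I_1$. Choose $\kappa_0>\kappa_1$ strictly between these two slopes.

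Consider the average of $(\Phi(y+\xi)-\Phi(y))/\xi$ over all subintervals $[y,y+\xi]$ of a fixed interval. By continuity, it tends to the average slope on that interval as $\xi\to0$. Hence there is $\beta>0$ such that, for every $\xi\in[0,\beta]$:

- $I_0$ has a subinterval of length $\xi$ on which $\Phi$ rises by at least $\kappa_0\xi$;
- $I_1$ has a subinterval of length $\xi$ on which $\Phi$ rises by at most $\kappa_1\xi$.

Decrease $\beta$ so that
$$\beta\le\min\Big\{t_2-\max I_0,\;\; 1-t_3,\;\; t_1-\frac{t_3-t_1}{1-\lambda}\Big\}.$$

Start with $F=\lambda+(1-\lambda)s$. It has the form $p_b+\rho_bs$ with $p_0=p_1$ and $\rho_0=\rho_1>0$.

Given a realizable $F$ of this form with $p_0\le p_1$, choose subintervals $[y_i,y_i+\beta\rho_i]\subseteq I_i$ as above, for $i=0,1$. Put
$$\beta'=\frac{y_1-y_0-\beta(p_1-p_0)}{1-\lambda},\qquad \alpha=y_0-\beta p_0-\beta'\lambda .$$
The bounds on $\beta$ give $0\le\beta'\le(t_3-t_1)/(1-\lambda)$ and $\alpha\ge0$. They also give $\alpha+\beta+\beta'=y_1+\beta(1-p_1)\le1$. By Proposition 5, we can replace $F$ by
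$$\Phi\big(\alpha+\beta F+\beta'(\lambda+(1-\lambda)b)\big)=\Phi(y_b+\beta\rho_b\,s).$$

The new function has the same form. Its $\rho_0$ is positive, and the ratio $\rho_1/\rho_0$ has been multiplied by at most $\kappa_1/\kappa_0<1$. The choice of $I_0$ gives the required bounds on $p_0$ and $p_1$. We repeat this step until the ratio is at most $\delta$. None of the choices depends on $s$ or $b$. ■

**Closing the loop** The masked signal $\rho_0$ may be tiny compared with the background probability $p_0$. To detect it, we admit the signal only if the background alone has activated all but $J$ of $W$ units. When $W\gg J$ this is a rare event, and given that it occurs, the number of inactive units is almost always exactly $J$. A single further activation then reveals the signal.

**Theorem 9** *If $\Phi$ is not convex, an $(m,\eta)$-OR gadget exists for every $m$ and every $\eta>0$.*

**Proof** We may assume the second alternative of Proposition 6. Let $B\ge1$ be large. Apply Proposition 8 with $\delta=\tau/(2mB^2)$, and put $J=\lceil mB/\rho_0\rceil$. Then
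$$J\rho_0/m\ge B,\qquad J\rho_1/\tau\le1/B. \tag{3}$$

Let $W>J$ be a multiple of $m$. Assign each unit $j\le W$ to an input $i(j)$, with $W/m$ units per input. Write $|z|=\sum_jz_j$. By Proposition 7, the functions $s=x_{i(j)}\mathbf 1[|z|\ge W-J]$ and $b=\mathbf 1[|z|>W-J]$ are available. Hence the monotone function
$$F_j(x,z)=\begin{cases}p_0&\text{if } |z|<W-J,\\ p_0+\rho_0\,x_{i(j)}&\text{if } |z|=W-J,\\ p_1+\rho_1\,x_{i(j)}&\text{if } |z|>W-J\end{cases}$$
is realizable.

*The ideal loop.* Run the iteration of Proposition 1 with $h_j(z)=\mathbf 1[\theta_j\le F_j(x,z)]$, where the $\theta_j$ are independent and uniform. Let $P(x)$ be the probability that it ends at $\mathbf 1$. Put
$$\pi=\binom WJ\,p_0^{W-J}(p_1-p_0)^J>0 .$$
This is the probability that exactly $J$ of the $\theta_j$ lie in $(p_0,p_1]$ and all the others are at most $p_0$.

On this event, the first step activates $W-J$ units. If a remaining unit has $\theta_j\le p_0+\rho_0x_{i(j)}$, it activates next, and then all units activate. The remaining units form a uniformly random $J$-set. So the conditional probability of failure is the average, over all $J$-sets, of the product of the numbers $1-\rho_0x_{i(j)}/(p_1-p_0)$.

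These $W$ numbers are nonnegative, and for $x\ne\mathbf 0$ their mean is at most $1-\rho_0/m$. By Maclaurin's inequality, the average product is at most $(1-\rho_0/m)^J$. With (3), we obtain
$$P(x)\ge(1-e^{-B})\,\pi\qquad\text{for } x\ne\mathbf 0. \tag{4}$$

In the other direction, success requires that all $\theta_j\le p_1+\rho_1$ and that at most $J$ of them exceed $p_0$. When $x=\mathbf 0$, at most $J-1$ may exceed $p_0$. The probability that all are at most $p_1+\rho_1$ and exactly $i$ exceed $p_0$ is
$$\binom Wi\,p_0^{W-i}(p_1+\rho_1-p_0)^i .$$
For $i<J$, this is $o(\pi)$ as $W\to\infty$ with the other parameters fixed. For $i=J$, it is at most $(1+\rho_1/\tau)^J\pi\le e^{1/B}\pi$. Thus
$$P(\mathbf 0)=o(\pi),\qquad P(\mathbf 1)\le(e^{1/B}+o(1))\,\pi. \tag{5}$$

Choose first $B$ and then $W$ large enough. Then (4) and (5) give
$$P(\mathbf 1)>P(\mathbf 0),\qquad P(\mathbf 1)-P(x)<\eta\,\big(P(\mathbf 1)-P(\mathbf 0)\big)\quad\text{for } x\ne\mathbf 0. \tag{6}$$

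*The actual network.* For each $j$, take an acyclic gadget $G_j$ whose conditional response approximates $F_j$. These gadgets share only the source and the inputs. Join the output of $G_j$ to $z_j$ by an edge of weight 1, so that only $x$ remains an external input. Let $\mathcal C$ be the intersection of the checking events of all the $G_j$.

For fixed $x$ and $\theta$, each $G_j$ computes a monotone Boolean function of $z$. The final state of $z$ is the limit of the iteration in Proposition 1 for these functions. Given $\mathcal C$, they are independent, and their means are the conditional responses. Consequently
$$\widetilde P(x)=\Pr[\text{all }z_j\text{ end up active}\mid\mathcal C]$$
can be made arbitrarily close to $P(x)$. Fix the gadgets so that $\widetilde P$ also satisfies the strict inequalities (6).

It remains to remove the conditioning. If all $z_j$ end up active, then all checked nodes end up active exactly when $\mathcal C$ holds. Hence
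$$\Pr[\text{all }z_j\text{ and all checked nodes end up active}]=\Pr[\mathcal C]\,\widetilde P(x),$$
where $\Pr[\mathcal C]>0$ does not depend on $x$. Feed all these nodes into a new AND gadget from Proposition 6. The *unconditional* response of its output can be made arbitrarily close to
$$\lambda+(1-\lambda)\Pr[\mathcal C]\,\widetilde P(x).$$
The inequalities (6) survive an increasing affine map and a sufficiently small perturbation. The result is an $(m,\eta)$-OR gadget. ■

**The reduction** We start from a standard consequence of the PCP theorem.

**Proposition 10** *[1, 15]: There are constants $\Delta$ and $\gamma>0$ for which the following is NP-hard. Given an integer $k$ and an $N$-vertex graph of maximum degree at most $\Delta$, distinguish the case that it has a vertex cover of size $k$ from the case that all its vertex covers have size at least $k+\gamma N$.*

We may assume that the graph has no isolated vertices and that $\gamma\le1/(\Delta+1)$. In the first case we then have $k\ge\gamma N$.

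**Theorem 11** *Let $\Phi$ be continuous and not convex, and let $0<c\le1$. Suppose a polynomial-time algorithm, given any $\Phi$-network and budget $k$, returns with probability at least $1/2$ a set $S$ with $|S|\le k$ and $R(S)\ge cR^*-1$. Then NP = RP, and if the algorithm is deterministic then P = NP. This holds both for a known source and for susceptibility.*

**Proof** We first treat a known source $a$.

*Constants.* Let $t^*<1$ be the largest solution of $\Phi(t)=1/2$. Choose rationals $0<w_1\le(1-t^*)/\Delta$ and $w_0\in(t^*-w_1,t^*]$ with $\phi:=\Phi(w_0)>0$. Then $\phi\le1/2<\Phi(w_0+w_1)$. Put
$$\gamma'=\gamma\,\phi\,\big(\Phi(w_0+w_1)-\phi\big)>0 .$$
Choose $m\ge5$ with $\kappa:=(1-\gamma')^m\le c/20$, and let $\eta=\kappa2^{-m}$. Fix an $(m,\eta)$-OR gadget, with $g$ nodes and height $h$, and put $L=\lceil g/(h\eta)\rceil$. All of these depend only on $\Phi$ and $c$.

*The network.* Given an instance of Proposition 10, properly color the graph with $\Delta+1$ colors and orient each edge toward the larger color. Each vertex $j$ yields two *base* nodes $u_j,v_j$. We add these edges:

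- $(a,u_j)$ of weight $w_0$;
- $(u_j,v_j)$ of weight 1;
- $(v_i,u_j)$ of weight $w_1$, for every oriented edge $i\to j$.

For each of the $N^m$ tuples $(j_1,\dots,j_m)$, add a copy of the OR gadget with source $a$. Its inputs copy $v_{j_1},\dots,v_{j_m}$, and its output is copied to $L$ new leaves. The network has $n=\Theta(N^m)$ nodes.

Let $y(S)$ be the expected fraction of inactive nodes among $v_1,\dots,v_N$ after deleting $S$. The state of $v_j$ depends only on thresholds belonging to vertices within distance $\Delta$ of $j$. Thus all but an $O(1/N)$ fraction of the tuples have independent states. The probability that all nodes of a tuple are inactive therefore averages to $y(S)^m+O(1/N)$. Set
$$y=1-(1-k/N)\phi\ge\tfrac12,\qquad Y=N^mLh\,y^m=\Theta(n).$$
Note that $\eta\le\kappa y^m$ and $(y-\gamma')^m\le\kappa y^m$.

*A small cover gives a large gain.* Let $S$ consist of the edges $(u_j,v_j)$ for $j$ in a vertex cover of size $k$. Every other $v_j$ is then active with probability exactly $\phi$, so $y(S)=y$. Also, $y(\emptyset)\le1-\phi\le y-\gamma'$. Counting only the leaves,
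$$R^*\ge N^mLh\,\big(y^m-(y-\gamma')^m-\eta-o(1)\big)\ge(1-2\kappa-o(1))\,Y. \tag{7}$$

*A large gain gives a small cover.* Let $|S|\le k$. Choose a set $T$ of exactly $k$ vertices containing every $j$ for which $S$ has an edge into $u_j$ or $v_j$. Let $T'$ be the set of heads of oriented edges with both ends outside $T$. Then $T\cup T'$ is a vertex cover.

Suppose that $|T'|\ge\gamma N$. For $j\notin T$, the node $v_j$ is active whenever $\theta_{u_j}\le\phi$. For $j\in T'$, fix a predecessor $i\notin T$. Then $v_j$ is also active whenever $\theta_{u_i}\le\phi<\theta_{u_j}\le\Phi(w_0+w_1)$. It follows that $y(S)\le y-\gamma'$.

Deletions outside the base damage at most $k$ gadgets, counting their input edges and leaves as part of them. We bound separately the base nodes, the gadget nodes, the leaves of damaged gadgets and the other leaves:
$$R(S)\le2N+gN^m+kL+N^mLh\,\big((y-\gamma')^m+\eta+o(1)\big)\le(3\kappa+o(1))\,Y. \tag{8}$$

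Now suppose a cover of size $k$ exists and $N$ is large. By (7), any $S$ with $R(S)\ge cR^*-1$ violates (8). It therefore yields a cover $T\cup T'$ of size less than $k+\gamma N$. This solves the problem in Proposition 10 with one-sided error.

*Susceptibility.* Add new nodes $a_1,\dots,a_Q$, where $Q$ is a large constant, and put $a_{Q+1}=a$. Between $a_i$ and $a_{i+1}$ place $N^2$ new relays. Each relay copies $a_i$ and sends weight $1/N^2$ to $a_{i+1}$. We keep $n$ for the number of old nodes.

Let $\mu(S)$ be the sum, over $a$ and all new nodes as sources, of the probability that $a$ ends up active after deleting $S$. Then $\mu(\emptyset)\ge Q$. If $|S|\le k$, each stage keeps at least $N^2-k$ intact relays, so
$$\mu(\emptyset)\ge\mu(S)\ge(1-k/N^2)\,\Phi(1-k/N^2)^Q\,\mu(\emptyset)=(1-o(1))\,\mu(\emptyset).$$

The susceptibility after deleting $S$ is $\mu(S)\,\sigma_a(E\setminus S)$ plus two nonnegative terms. Activations of new nodes contribute $O(Q^2N^4)=o(n)$. Old sources other than $a$ contribute at most $Cn$, with $C$ independent of $Q$, because every old node has boundedly many old ancestors.

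Hence the gain in susceptibility, divided by $\mu(\emptyset)$, differs from the gain for source $a$ by at most $(C/Q+o(1))n$. For a large constant $Q$ this is at most $\kappa Y$. Since $c(1-3\kappa)>4\kappa$, the same argument applies. ■

## 5 Conclusion

We have classified all continuous threshold distributions by whether the decrease in spread from edge deletion can be approximated within a constant factor on weighted directed networks. Convex distributions keep the greedy guarantee of [9], up to sampling error. For all others, no constant is achievable unless NP = RP, so no distribution has a best constant strictly between 0 and $1-1/e$.

Two questions remain open. Our OR gadgets can have very small height, and we have not determined how the best ratio decays with the size of the network. In addition, when $(1-\Phi(t))/(1-t)$ is nondecreasing, our construction uses directed cycles. We do not know whether acyclic networks are easier for those distributions.

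## Appendix

The feedback construction also applies to rules that are not functions of a weighted sum. Together with Theorem 4, the next result shows that the supermodular rules form a maximal class with a constant-factor approximation, unless NP = RP.

**Theorem 12** *Fix any rule $f$ that is not supermodular. The conclusion of Theorem 11 holds for networks in which each node either has rule $f$ or is a $\Phi_v$-node for some convex $\Phi_v$.*

**Proof** The reduction in Theorem 11 can use linear threshold nodes everywhere outside the OR gadgets. The loop in Theorem 9 uses only a plainly realizable AND and the conclusions of Propositions 7 and 8. We supply these three ingredients, with $\lambda=0$. Proposition 5(a) now holds for every convex distribution function, and Proposition 5(b) is unchanged.

Since $f$ is not supermodular, there are a set $X$ and distinct edges $e,e'\notin X$ with
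$$c_3:=f(X+e)+f(X+e')-f(X)-f(X+e+e')>0 .$$
Put $c_0=f(X)$, $c_1=f(X+e)-c_0$ and $c_2=f(X+e')-c_0$. Monotonicity gives $c_1,c_2\ge c_3$, and hence $c_0<1$.

Take a node with rule $f$. Attach the edges in $X$ to copies of the source, the edges $e,e'$ to two independent gadgets, and all other edges to new nodes without incoming edges. This shows that, for realizable $u$ and $v$, the function
$$\Psi(u,v)=c_0+c_1u+c_2v-c_3uv$$
is realizable.

*AND.* A node with $r$ incoming weights $1/r$ and the convex distribution function $\max\{0,1-r(1-t)\}$ computes AND exactly.

*Clauses.* Suppose $u(z)$ is realizable without $x$-inputs and $u(\mathbf 1)=1$. Apply the convex distribution function $\max\{0,(t-c_0)/(1-c_0)\}$ to $\Psi(u,u)$, and then apply Proposition 5(b). This realizes
$$u+\frac{c_3}{c_1+c_2-c_3}\,u(1-u).$$
Iterating from $\bar z_T$ converges to $\bigvee_{j\in T}z_j$. Proposition 7 follows as before.

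*Masking.* Start from $F=s$, and replace $F$ by $\Psi(F,b)$ a total of $j$ times. The coefficient of $s$ becomes $c_1^j$ when $b=0$ and $(c_1-c_3)^j$ when $b=1$. A linear threshold node then realizes $(1+F+2b)/4$. For large $j$, this satisfies Proposition 8 with $\tau=1/4$. ■

For example, $f$ may be the independent cascade rule $f(X)=1-(1-p)^{|X|}$ on two incoming edges, for any fixed $p\in(0,1]$. Khalil et al. [9] showed that independent cascades can violate supermodularity. By Theorem 12, mixing such nodes with convex threshold nodes excludes every constant factor unless NP = RP, however small $p$ is.
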